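# Model-Free Non-Stationary RL: A Short Proof of the Regret Bound for RestartQ-UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic Markov decision processes whose rewards and transitions drift within a variation budget $\Delta$. Mao, Zhang, Zhu, Simchi-Levi and Başar showed that their algorithm RestartQ-UCB, with Freedman-type bonuses and no knowledge of local budgets, has dynamic regret $\widetilde O(S^{1/3}A^{1/3}\Delta^{1/3}HT^{2/3})$. Here $S$, $A$, $H$ and $T$ count states, actions, steps per episode and total steps. Their argument imports its central estimate from the analysis of UCB-Advantage. We give a short and complete proof for the same algorithm, in which the only cited result is the Azuma–Hoeffding inequality. The proof compares a whole epoch with its first episode and runs one recursion on observed quantities. It also shows that, with fewer restarts, the regret is $\widetilde O(S^{1/3}A^{1/3}\Delta^{1/3}H^{2/3}T^{2/3})$, which matches their lower bound up to logarithmic factors.

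## 1. Introduction

In reinforcement learning (RL), an agent learns to act in an unknown Markov decision process (MDP) from the rewards and transitions it observes. The MDP may change over time, for instance when demand shifts in an inventory system or when other agents revise their policies. Old observations then become misleading, and the agent must decide how long to trust them.

Mao et al. (2025) address this problem with RestartQ-UCB, which periodically restarts the UCB-Advantage algorithm of Zhang et al. (2020). Their main result, Theorem 3, is within a factor $H^{1/3}$ of their lower bound. Its proof describes the changes needed in the stationary analysis and takes its central estimate from Lemma 7 of Zhang et al. (2020). Written out in full, that route has four difficult parts.

- **A moving benchmark.** Optimal values of different episodes are compared at every step of the recursion.
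- **Non-adapted weights.** The regret decomposition contains a noise sum whose weights depend on future visits. The last stages of each state-action pair therefore need a separate argument.
- **The reference function.** Its accuracy rests on a separate sample-complexity bound.
- **Variance estimates.** Freedman's inequality involves conditional variances, which must be compared with the empirical variances in the bonus.

**Main Contributions.**

1. We prove the theorem of Mao et al. without these four steps, keeping their update rule, bonus constants and restart schedule. We fix one benchmark per epoch. We keep the observed next-step errors in the recursion, so no weighted noise sum arises. The same recursion, applied to positive parts, gives the accuracy of the reference. Only empirical variances appear.
2. The fixed benchmark saves a factor $H$ in the cost of drift. Retuning the number of restarts then closes the $H^{1/3}$ gap that Mao et al. leave open. To our knowledge, this consequence is new.

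| Result | Dynamic regret |
|---|---|
| Mao et al., Theorem 3; our Theorem 1(i) | $\widetilde O((SA\Delta)^{1/3}H\,T^{2/3})$ |
| Our Theorem 1(ii) | $\widetilde O((SA\Delta)^{1/3}H^{2/3}T^{2/3})$ |
| Lower bound of Mao et al., Theorem 5 | $\Omega((SA\Delta)^{1/3}H^{2/3}T^{2/3})$ |

*Table 1. Bounds for episodic non-stationary MDPs with known $\Delta$ and large $T$.*

**Related Works.** Cheung et al. (2020) give model-based algorithms under a variation budget. Wei and Luo (2021) give a black-box reduction that needs no knowledge of the budget but has a larger power of $H$. Comparing each block with a fixed benchmark is a familiar idea in non-stationary bandits (Besbes et al. 2014). For linear bandits, Hu et al. (2026) treat drift as misspecification of the first model of the block, as we do here.

In stationary RL, the recursion with factor $1+1/H$ is due to Jin et al. (2018). Its stage-based form and the reference-advantage update are due to Zhang et al. (2020), and we also follow them in telescoping squared optimal values. Li et al. (2021) work with a reference of constant accuracy. Yang et al. (2021) bound the regret of Q-learning through action gaps and the errors $Q-Q^\star$. The analysis closest to ours is that of Zheng et al. (2025), who extend this approach to UCB-Advantage. They obtain gap-dependent bounds using weighted sums and surrogate reference functions, neither of which is needed here.

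Our use of positive parts is a form of the clipping technique of Simchowitz and Jamieson (2019), applied to Q-learning by Zhang et al. (2021) and Xu et al. (2021). Our concentration step is a known exponential supermartingale argument (Cesa-Bianchi et al. 2007, Fan et al. 2015, Wintenberger 2017, Howard et al. 2021). We include its proof with the constants that the algorithm requires.

**Outline.** Sections 2 and 3 describe the model and the algorithm. Section 4 states the theorem and five lemmas, and Section 5 concludes. Appendix A proves the lemmas, and Appendix B proves the theorem.

## 2. Preliminaries

**Model:** There are $S$ states, $A$ actions and $M$ episodes of $H$ steps, and $T=MH$. At step $h$ of episode $m$, the agent sees $s_h^m$ and plays $a_h^m$. It receives a reward $R_h^m\in[0,1]$ with conditional mean $r_h^m(s_h^m,a_h^m)$ and moves to $s_{h+1}^m\sim P_h^m(\cdot\mid s_h^m,a_h^m)$. The mean rewards, kernels and initial states are arbitrary but fixed in advance.

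We write $P_h^mf(s,a)=\sum_{s'}P_h^m(s'\mid s,a)f(s')$. Let $V_h^{m,\pi}(s)$ be the expected reward of policy $\pi$ from state $s$ at step $h$ to the end of episode $m$. The optimal values satisfy
$$Q_h^{m,\star}=r_h^m+P_h^mV_{h+1}^{m,\star},\qquad V_h^{m,\star}(s)=\max_aQ_h^{m,\star}(s,a),\qquad V_{H+1}^{m,\star}=0.$$

**Dynamic Regret:** If $\pi$ denotes the policies used by the agent, then
$$\mathcal R(\pi,M)=\sum_{m=1}^M\big(V_1^{m,\star}(s_1^m)-V_1^{m,\pi}(s_1^m)\big).$$

**Variation:** The budget is $\Delta=\Delta_r+\Delta_p$, where
$$\Delta_r=\sum_{m<M}\sum_{h}\max_{s,a}\big|r_h^{m+1}-r_h^m\big|(s,a),\qquad \Delta_p=\sum_{m<M}\sum_h\max_{s,a}\big\|(P_h^{m+1}-P_h^m)(\cdot\mid s,a)\big\|_1 .$$

## 3. Algorithm: RestartQ-UCB

We restate Algorithm 1 of Mao et al., with Freedman bonuses and their update rule (1), which uses no local budgets. We write $U$ for their reference function $V^{\rm ref}$, and we use averages in place of their running sums.

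The episodes are split into at most $D$ *epochs* of length $\lceil M/D\rceil$, the last of which may be shorter. Within an epoch, the visits to each triple $(s,a,h)$ are split into *stages* of lengths $e_1=H$ and $e_{j+1}=\lfloor(1+1/H)e_j\rfloor$. For a failure probability $\delta$, set
$$\iota=\log(250\,SAT^3/\delta),\qquad N_0=\lceil cSAH^6\iota\rceil ,$$
where $c\ge1$ is any fixed constant. This choice of $\iota$ makes explicit the polynomial rescaling of $\delta$ used by Mao et al.

Let $Q^k,V^k,U^k$ be the tables at the start of episode $k$, with $V_{H+1}=U_{H+1}=0$. For a set $L$ of episodes and numbers $x^l$, put $\langle x\rangle_L=|L|^{-1}\sum_{l\in L}x^l$. Suppose that $L$ consists of visits to $(s,a,h)$ and that $f$ is a sequence of tables, such as $V$ or $V-U$. We then evaluate $f$ at the observed next states:
$$\langle f\rangle_L=\frac1{|L|}\sum_{l\in L}f_{h+1}^l(s_{h+1}^l),\qquad \operatorname{var}_L(f)=\langle f^2\rangle_L-\langle f\rangle_L^2=\min_{u\in\mathbb R}\langle(f-u)^2\rangle_L .$$

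> **Algorithm 1 (RestartQ-UCB, Freedman).** At the start of each epoch, discard all data and set $Q_h=V_h=H-h+1$ and $U_h=H$ for $h\le H$. At step $h$, in state $s$:
>
> 1. Play $a\in\arg\max_{a'}Q_h(s,a')$, and observe the reward and the next state.
> 2. If this visit ends a stage of $(s,a,h)$, let $I$ be the episodes of that stage and $J$ the episodes of all visits to $(s,a,h)$ so far. With $\check n=|I|$ and $n=|J|$, compute
> $$b=(H+1)\sqrt{\iota/\check n},$$
> $$\underline b=2\sqrt{\frac{\operatorname{var}_J(U)\iota}{n}}+2\sqrt{\frac{\operatorname{var}_I(V-U)\iota}{\check n}}+5H\Big(\frac\iota n+\frac\iota{\check n}+\frac{\iota^{3/4}}{n^{3/4}}+\frac{\iota^{3/4}}{\check n^{3/4}}\Big)+\sqrt{\frac\iota{\check n}},$$
> $$Q^{\rm Ho}=\langle R_h\rangle_I+\langle V\rangle_I+b,\qquad Q^{\rm Fr}=\langle R_h\rangle_I+\langle U\rangle_J+\langle V-U\rangle_I+2\underline b .$$
> Set $Q_h(s,a)\leftarrow\min\{Q^{\rm Ho},Q^{\rm Fr},Q_h(s,a)\}$ and $V_h(s)\leftarrow\max_{a'}Q_h(s,a')$.
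> 3. If this is the $N_0$-th visit to $(s,h)$, set $U_h(s)\leftarrow V_h(s)$. From then on, $(s,h)$ is *settled*.

Within an epoch, all three tables are non-increasing and $V\le U\le H$. The policy of episode $k$ is greedy for $Q^k$, with ties broken by a fixed rule.

## 4. Analysis

Throughout, $O(\cdot)$ hides constants that depend only on $c$, and $\widetilde O(\cdot)$ also hides powers of $\iota$.

**Theorem 1.** (Freedman, no local budgets) *For any integer $1\le D\le M$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal R(\pi,M)=O\Big(\iota^2H\sqrt{SADT}+\frac{T\Delta}{D}+\iota^2S^3A^2H^9D\Big).\tag{1}$$
*In particular, let $T\ge3S^7A^4H^{24}\Delta$, and put $D_1=(SA)^{-1/3}\Delta^{2/3}T^{1/3}$ and $D_2=H^{-2/3}D_1$.*

*(i) If $D_1\ge1$, then $D=\lceil D_1\rceil$ gives regret $\widetilde O(S^{1/3}A^{1/3}\Delta^{1/3}HT^{2/3})$.*

*(ii) If $D_2\ge1$, then $D=\lceil D_2\rceil$ gives regret $\widetilde O(S^{1/3}A^{1/3}\Delta^{1/3}H^{2/3}T^{2/3})$.*

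**Remark 1.** Part (i) is Theorem 3 of Mao et al., with their number of epochs and an explicit polynomial threshold. The condition $D_1\ge1$ says that their schedule has at least one epoch, and it is implicit in their proof. Some such condition is necessary, because regret does not vanish as $\Delta\to0$. When it fails, (1) still applies with $D=1$.

We analyze one epoch and number its episodes $1,\dots,K$. Symbols without an episode index refer to its **first episode**:
$$r_h=r_h^1,\qquad P_h=P_h^1,\qquad Q^\star=Q^{1,\star},\qquad V^\star=V^{1,\star}.$$
We measure the drift separately at each step:
$$\varepsilon_h=\max_{k\le K,\,s,\,a}\Big(|r_h^k-r_h|(s,a)+2H\big\|(P_h^k-P_h)(\cdot\mid s,a)\big\|_1\Big),\qquad \Gamma_h=3\sum_{h'=h}^H\varepsilon_{h'},\qquad\Gamma=\Gamma_1 .$$
By the triangle inequality, the values of $\Gamma$ over all epochs sum to at most $6H\Delta$.

Along the trajectory, define the action gaps and the squared increments
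$$g_h^k=V_h^\star(s_h^k)-Q_h^\star(s_h^k,a_h^k)\in[0,H],\qquad z_h^k=\big(V_{h+1}^\star(s_{h+1}^k)-V_h^\star(s_h^k)\big)^2\in[0,H^2].$$
Let $\Lambda_h^k(s)=2H$ if $(s,h)$ is unsettled at the start of episode $k$. Let $\Lambda_h^k(s)=0$ otherwise, and also for $h=H+1$. Let $\mathbb E_k$ be expectation given the history at the start of episode $k$. For a set $L$ of visits to $(s,a,h)$, write
$$\langle Pf\rangle_L=\frac1{|L|}\sum_{l\in L}P_hf_{h+1}^l(s,a),\qquad \omega_L(f)=2\sqrt{\frac{\operatorname{var}_L(f)\iota}{|L|}}+\frac{10H\iota}{|L|}.$$

The first lemma contains all the concentration that we use.

**Lemma 1.** (Concentration) *With probability at least $1-\delta$, the following hold in every epoch.*

*(a) At every update of every triple $(s,a,h)$,*
$$|\langle R_h\rangle_I-r_h(s,a)|\le\sqrt{\iota/\check n}+\varepsilon_h,\qquad|\langle V^\star\rangle_I-P_hV^\star_{h+1}(s,a)|\le H\sqrt{\iota/\check n}+\varepsilon_h .$$

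*(b) At every update, for $L\in\{I,J\}$ and $f\in\{U,\,V-U,\,V^\star-U,\,\Lambda\}$,*
$$|\langle f\rangle_L-\langle Pf\rangle_L|\le\omega_L(f)+\varepsilon_h,$$
*provided that $\|f_{h+1}^l\|_\infty\le2H$ for all $l\in L$.*

*(c) $\sum_{k,h}\mathbb E_kg_h^k\le2\sum_{k,h}g_h^k+4H^2\iota$ and $\sum_{k,h}z_h^k\le2\sum_{k,h}\mathbb E_kz_h^k+4H^3\iota$.*

If $\Gamma>H$, the regret of the epoch is at most $KH\le K\Gamma$, which is all we will need. **Lemmas 2, 4 and 5 therefore assume $\Gamma\le H$ and the event of Lemma 1.**

**Lemma 2.** (Optimism) *For all $k$ and $h$, we have $Q_h^k\ge Q_h^\star-\Gamma_h$. Consequently $-H\le V_h^\star-\Gamma_h\le V_h^k\le U_h^k\le H$, and the proviso of Lemma 1(b) always holds.*

Let $I_h^k,J_h^k,\check n_h^k,n_h^k$ refer to the last update of $(s_h^k,a_h^k,h)$ before episode $k$. If there has been none, we take the averages to be zero and set $\check n_h^k=n_h^k=H$. The next lemma is deterministic.

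**Lemma 3.** (Counting) *(a) We have $\sum_{k,h}1/n_h^k\le3SAH\iota$ and $\sum_{k,h}1/\check n_h^k\le9SAH^2\iota$. Also, $\sum_{k,h}\langle z_h\rangle_{J_h^k}\le3\iota\sum_{k,h}z_h^k$.*

*(b) Suppose that nonnegative numbers satisfy $x_{H+1}^k=0$ and*
$$x_h^k+\gamma_h^k\le\langle x_{h+1}\rangle_{I_h^k}+y_h^k\qquad\text{for all }k,h.$$
*Then $\max_h\sum_kx_h^k$ and $\sum_{k,h}\gamma_h^k$ are both at most $3\sum_{k,h}y_h^k$.*

We use part (b) twice. Applied to $Q^{\rm Ho}$, it shows that settled reference values are accurate.

**Lemma 4.** (Reference) *Let $\beta=2\Gamma+109\iota$. For all $k$ and $h$, both $|V_h^\star-U_h^k|$ and $|V_h^k-U_h^k|$ are at most $\beta+\Lambda_h^k$ at every state.*

Applied to $Q^{\rm Fr}$, through the following inequality, it bounds the sum of the gaps and hence the regret.

**Lemma 5.** (One step) *Let $x_h^k=(V_h^k-V_h^\star)(s_h^k)+\Gamma_h\ge0$. Then*
$$x_h^k+g_h^k\le\langle x_{h+1}\rangle_{I_h^k}+O\Bigg(\sqrt{\frac{\langle z_h\rangle_{J_h^k}\,\iota}{n_h^k}}+\beta\sqrt{\frac{\iota}{\check n_h^k}}+\frac{HSN_0}{\check n_h^k}+\varepsilon_h\Bigg).$$

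**Remark 2.** With a moving benchmark, each of the $H$ steps is charged the variation of the optimal values, which is of order $\Gamma$. In Lemma 5, step $h$ is charged its own drift $\varepsilon_h$, and these charges add up to $O(\Gamma)$. This saving gives part (ii) of Theorem 1.

## 5. Concluding Remarks

We have derived the dynamic regret bound of RestartQ-UCB from one concentration lemma and two uses of one recursion. With $\lceil D_2\rceil$ epochs, the same algorithm matches the lower bound of Mao et al. in every parameter, up to logarithmic factors and for large $T$. As in their theorem, the total budget $\Delta$ is used to choose $D$. We have not optimized the logarithmic factors or the threshold on $T$.

## Appendix A. Proofs of the Technical Lemmas

### A.1. Proof of Lemma 1

Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal G_i)$. Let $\bar X$ and $\nu$ be their empirical mean and variance, and let $\bar\mu=\frac1n\sum_i\mathbb E[X_i\mid\mathcal G_{i-1}]$. If $X_i\in[0,B]$, the Azuma–Hoeffding inequality (Hoeffding 1963, Azuma 1967) states that
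$$|\bar X-\bar\mu|\le B\sqrt{\iota/n}\qquad\text{except with probability }2e^{-2\iota}.\tag{2}$$

Next, fix $u$ and $t>0$ such that $|X_i-u|\le t/2$ for all $i$, and put $Y_i=\pm(X_i-u)/t$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
$$\mathbb E[e^{Y_i-Y_i^2}\mid\mathcal G_{i-1}]\le1+\mathbb E[Y_i\mid\mathcal G_{i-1}]\le e^{\mathbb E[Y_i\mid\mathcal G_{i-1}]}.$$
Thus $\exp\sum_i(Y_i-\mathbb E[Y_i\mid\mathcal G_{i-1}]-Y_i^2)$ has mean at most one. Markov's inequality, applied for both signs, gives
$$|\bar X-\bar\mu|\le\frac{\nu+(\bar X-u)^2}{t}+\frac{t\iota}{n}\qquad\text{except with probability }2e^{-\iota}.\tag{3}$$

If $X_i\in[0,B]$, take $u=0$ and $t=2B$. Then (3) gives $|\bar X-\bar\mu|\le\bar X/2+2B\iota/n$. Applying this to the episode totals $\sum_hg_h^k\le H^2$ and $\sum_hz_h^k\le H^3$ proves (c).

If $|X_i|\le2H$, take a union bound in (3) over $u\in\frac1n\mathbb Z\cap[-2H,2H]$ and integers $t\in[8H,8H+2Hn]$. There are at most $5Hn\cdot3Hn$ such pairs. Choose $u$ within $1/n$ of $\bar X$, and choose $t=8H+\lceil\sqrt{\nu n/\iota}\,\rceil$, which is in range because $\nu\le4H^2$. We obtain
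$$|\bar X-\bar\mu|\le2\sqrt{\nu\iota/n}+10H\iota/n\qquad\text{except with probability }30H^2n^2e^{-\iota}.\tag{4}$$

Now fix an epoch, a triple $(s,a,h)$, and a stage that ends within $K$ visits. The sets $I$ and $J$ correspond to deterministic ranges of visit numbers. Let $\mathcal G_{i-1}$ be the history at the $i$-th visit, before its reward and next state are drawn. If there is no such visit, let it be the history at the end of the epoch.

Put $X_i=f_{h+1}^l(s_{h+1}^l)$ if the $i$-th visit occurs, in episode $l$, and $\|f_{h+1}^l\|_\infty\le2H$. Otherwise put $X_i=0$. Both this case distinction and the function $f_{h+1}^l$ are $\mathcal G_{i-1}$-measurable. In the first case, the conditional mean is $P_h^lf_{h+1}^l(s,a)$, which is within $\varepsilon_h$ of $P_hf_{h+1}^l(s,a)$. Hence (4) gives (b). The same construction, applied to the rewards and to $V^\star$, gives (a) by (2).

There are at most $SAH\cdot M=SAT$ choices of epoch, triple and stage. The total failure probability is therefore at most
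$$\big(SAT(4+8\cdot30T^2)+4M\big)e^{-\iota}\le\delta.\qquad\square$$

### A.2. Proof of Lemma 2

At an update of $(s,a,h)$, define
$$\psi=\langle PU\rangle_J-\langle PU\rangle_I,\qquad w(f)=\sqrt{\iota/\check n}+\omega_J(U)+\omega_I(f-U).$$
We have $\psi\ge0$, because $U$ is non-increasing and $I$ consists of the last elements of $J$. The definition of the bonus gives
$$w(V)\le2\underline b\le2w(V)+20H(\iota/\check n)^{3/4}.\tag{5}$$
Suppose that $-H\le V^l\le U^l\le H$ for all $l\in J$. Then Lemma 1(a) and (b) give, for $f\in\{V,V^\star\}$,
$$\Big|\langle R_h\rangle_I+\langle U\rangle_J+\langle f-U\rangle_I-\big(r_h(s,a)+\langle Pf\rangle_I+\psi\big)\Big|\le w(f)+3\varepsilon_h .\tag{6}$$

We now use induction on $k$. The claim holds at initialization. If it holds up to episode $k$, then $V_{h+1}^l\ge V_{h+1}^\star-\Gamma_{h+1}\ge-H$ for all $l\le k$. Hence (6) applies to every update made in episode $k$. By (5) and (6) with $f=V$,
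$$Q^{\rm Fr}\ge r_h(s,a)+\langle PV\rangle_I-3\varepsilon_h\ge Q_h^\star(s,a)-\Gamma_h .$$
By Lemma 1(a),
$$Q^{\rm Ho}\ge\langle R_h\rangle_I+\langle V^\star\rangle_I-\Gamma_{h+1}+b\ge Q_h^\star(s,a)-\Gamma_h .$$
Taking the minimum of these two values and the old value preserves the claim. $\square$

### A.3. Proof of Lemma 3

(a) Since $e_j\ge H$, we have $e_{j+1}-e_j=\lfloor e_j/H\rfloor\ge e_j/(2H)$. Summing gives $e_1+\dots+e_j\le3He_j$, so $n_h^k\le3H\check n_h^k$. If $(k,h)$ is the $i$-th visit to its triple, then $i\le3n_h^k$, because $e_{j+1}\le2e_j$. Both bounds also hold in the first stage. Thus
$$1/n_h^k\le3/i,\qquad1/\check n_h^k\le9H/i .$$
There are $SAH$ triples and $\sum_{i\le K}1/i\le\iota$, which gives the first two claims. For the third, each $z_h^l$ receives total weight at most $\sum_{i\le K}3/i\le3\iota$.

(b) The average over stage $j$ of a triple is used by at most $e_{j+1}\le(1+1/H)e_j$ visits. Hence $\sum_k\langle x_{h+1}\rangle_{I_h^k}\le(1+1/H)\sum_kx_{h+1}^k$. It follows that $\Phi_h=\sum_k\big(x_h^k+\sum_{h'\ge h}\gamma_{h'}^k\big)$ satisfies
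$$\Phi_h\le(1+1/H)\Phi_{h+1}+\sum_ky_h^k,\qquad\Phi_{H+1}=0 .$$
Iterating and using $(1+1/H)^H\le3$ proves the claim. $\square$

### A.4. Proof of Lemma 4

Fix $(k,h)$ outside the first stage of its triple, and drop these indices from $I$ and $\check n$. The greedy choice of $a_h^k$, the bound $Q_h^k(s_h^k,a_h^k)\le Q^{\rm Ho}$ and Lemma 1(a) give
$$(V_h^k-V_h^\star)(s_h^k)\le(Q_h^k-Q_h^\star)(s_h^k,a_h^k)\le\langle V-V^\star\rangle_I+2\varepsilon_h+2b .$$
By the AM–GM inequality, $2b\le4H\sqrt{\iota/\check n}\le1/H+4H^3\iota/\check n$. Set
$$\tau_h=\Gamma_h+\frac{H-h+1}{H},\qquad\tilde x_h^k=\max\big\{0,\,(V_h^k-V_h^\star)(s_h^k)-\tau_h\big\}.$$
Since $\tau_h-\tau_{h+1}=3\varepsilon_h+1/H$, we obtain
$$\tilde x_h^k\le\langle\tilde x_{h+1}\rangle_{I_h^k}+4H^3\iota/\check n_h^k .$$
This also holds in the first stage, where $\tilde x_h^k\le H$. By Lemma 3 with $\gamma=0$,
$$\sum_k\tilde x_h^k\le108\,SAH^5\iota^2\le108\,\iota N_0\qquad\text{for every }h.$$

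Suppose that $(s,h)$ is settled at the start of episode $k$. Then $U_h^k(s)\le V_h^l(s)$ for each of its first $N_0$ visits $l$. Averaging over these visits gives $U_h^k(s)-V_h^\star(s)\le\tau_h+108\iota\le\Gamma+109\iota$. With Lemma 2, this shows that $V_h^\star(s)$, $V_h^k(s)$ and $U_h^k(s)$ all lie in
$$\big[V_h^\star(s)-\Gamma,\ V_h^\star(s)+\Gamma+109\iota\big],$$
an interval of length $\beta$. If $(s,h)$ is unsettled, Lemma 2 bounds both differences by $2H=\Lambda_h^k(s)$. $\square$

### A.5. Proof of Lemma 5

Write $(s,a)=(s_h^k,a_h^k)$, drop the indices from $I,J,\check n,n$, and put
$$\sigma=\sqrt{\langle z_h\rangle_J\,\iota/n},\qquad\eta=\beta\sqrt{\iota/\check n}+HSN_0/\check n .$$
Since $a$ is greedy, $x_h^k+g_h^k=(Q_h^k-Q_h^\star)(s,a)+\Gamma_h$. In the first stage, this is at most $2H=O(\eta)$.

Otherwise, $Q_h^k(s,a)\le Q^{\rm Fr}$. Split $V-U=(V-V^\star)+(V^\star-U)$ in $Q^{\rm Fr}$, and apply (6) with $f=V^\star$. Since $\langle V-V^\star\rangle_I+\Gamma_h=\langle x_{h+1}\rangle_I+3\varepsilon_h$, we get
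$$x_h^k+g_h^k\le\langle x_{h+1}\rangle_I+w(V^\star)+2\underline b+\psi+6\varepsilon_h.\tag{7}$$
It remains to bound the three middle terms.

Let $f\in\{V-U,\,V^\star-U,\,\Lambda\}$ and $L\in\{I,J\}$. Lemma 4 gives $|f|\le\beta+\Lambda$. Moreover, $\Lambda_{h+1}^l(s_{h+1}^l)\ne0$ in at most $SN_0$ episodes $l$. The triangle inequality in $\ell^2$ therefore gives
$$\langle f^2\rangle_L^{1/2}\le\beta+2H\sqrt{SN_0/\check n}.$$
As $\iota\le SN_0$, it follows that $\omega_L(f)=O(\eta)$.

To bound the variance of $U$, center it at the constant $V_h^\star(s)$:
$$\operatorname{var}_J(U)^{1/2}\le\big\langle(U-V_h^\star(s))^2\big\rangle_J^{1/2}\le\langle z_h\rangle_J^{1/2}+\big\langle(V^\star-U)^2\big\rangle_J^{1/2}.$$
Hence $\omega_J(U)$, $w(V)$ and $w(V^\star)$ are all $O(\sigma+\eta)$. By (5), so is $\underline b$, because
$$2H(\iota/\check n)^{3/4}\le\sqrt{\iota/\check n}+H^2\iota/\check n\le\eta .$$

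Finally, settled reference values never change, so $U^l-\Lambda^l\le U^k\le U^l$ for $l\in J$. Thus $\langle PU\rangle_I\ge P_hU_{h+1}^k(s,a)\ge\langle PU\rangle_J-\langle P\Lambda\rangle_J$. By Lemma 1(b),
$$\psi\le\langle P\Lambda\rangle_J\le\langle\Lambda\rangle_J+\omega_J(\Lambda)+\varepsilon_h=O(\eta+\varepsilon_h).$$
Substituting these bounds into (7) proves the lemma. $\square$

## Appendix B. Proof of Theorem 1

Work on the event of Lemma 1, and first consider an epoch with $\Gamma\le H$.

**Regret and gaps.** For any policy $\pi'$ run in episode $k$, telescoping gives
$$V_1^\star(s_1^k)-V_1^{k,\pi'}(s_1^k)=\mathbb E^{\pi'}\sum_h\Big(V_h^\star(s_h)-(r_h^k+P_h^kV_{h+1}^\star)(s_h,a_h)\Big).$$
The $h$-th summand is within $\varepsilon_h$ of the nonnegative gap $V_h^\star(s_h)-Q_h^\star(s_h,a_h)$. Apply the identity to the agent's policy and to an optimal policy of episode $k$, and subtract. The regret of episode $k$ is then at most $\sum_h\mathbb E_kg_h^k+\Gamma$. By Lemma 1(c), the regret of the epoch satisfies
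$$\mathcal R_{\rm epoch}\le2\sum_{k,h}g_h^k+4H^2\iota+K\Gamma.\tag{8}$$

**Squared increments.** Fix $k$ and put $v_h=V_h^\star(s_h^k)\in[0,H]$. Given the history at step $h$, the conditional mean of $v_h-v_{h+1}$ is
$$d_h=v_h-P_h^kV_{h+1}^\star(s_h^k,a_h^k)\ge-\varepsilon_h .$$
Since $v_{H+1}=0$, we have $\sum_hz_h^k=2\sum_hv_h(v_h-v_{h+1})-v_1^2$. Therefore
$$\mathbb E_k\sum_hz_h^k\le2\,\mathbb E_k\sum_hv_hd_h\le2H\,\mathbb E_k\sum_h(d_h+\varepsilon_h)=2H\Big(v_1+\frac\Gamma3\Big)\le3H^2 .$$
Lemma 1(c) now gives $\sum_{k,h}z_h^k\le6H^2K+4H^3\iota$.

**One epoch.** By Lemmas 5 and 3(b), $\sum_{k,h}g_h^k$ is at most a constant times the total of the following four sums. We bound them using Lemma 3(a) and, for the first two, the Cauchy–Schwarz inequality:
$$
\begin{aligned}
\sum_{k,h}\sqrt{\langle z_h\rangle_{J_h^k}\,\iota/n_h^k}&\le3\sqrt{SAH\iota^3\,(6H^2K+4H^3\iota)},\\
\sum_{k,h}\beta\sqrt{\iota/\check n_h^k}&\le3(2\Gamma+109\iota)\,\iota\sqrt{SAH^3K},\\
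\sum_{k,h}HSN_0/\check n_h^k&\le9S^2AH^3N_0\,\iota,\\
\sum_{k,h}\varepsilon_h&\le K\Gamma .
\end{aligned}
$$
In the second line, $2\Gamma\iota\sqrt{SAH^3K}\le K\Gamma+SAH^4\iota^2$, by AM–GM and $\Gamma\le H$. Substituting into (8) gives
$$\mathcal R_{\rm epoch}=O\big(\iota^2\sqrt{SAH^3K}+K\Gamma+\iota^2S^3A^2H^9\big).\tag{9}$$
If $\Gamma>H$, then (9) holds because $\mathcal R_{\rm epoch}\le KH\le K\Gamma$.

**All epochs.** There are at most $D$ epochs, each of length $K\le\lceil M/D\rceil\le2T/(HD)$. Their values of $\Gamma$ sum to at most $6H\Delta$. Summing (9) proves (1).

In both (i) and (ii), we have $D\le2D_1$. The assumption $T\ge3S^7A^4H^{24}\Delta$ then gives
$$T\ge2D_1S^5A^3H^{16}\ge DS^5A^3H^{16}.$$
Hence $D\le M$, and the third term of (1) is at most the first.

Put $\rho=(SA\Delta)^{1/3}T^{2/3}$. For $D=\lceil D_1\rceil$, the first two terms of (1) are $O(\iota^2H\rho)$ and $O(\rho)$, which proves (i). For $D=\lceil D_2\rceil$, they are $O(\iota^2H^{2/3}\rho)$ and $O(H^{2/3}\rho)$, which proves (ii). $\square$
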